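\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Complex Laguerre correlations from orthogonality on the half line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The chiral eigenvalue model for QCD with chemical potential of
hep-th/0204068 was solved there in terms of Laguerre polynomials $L_k^a$,
taken to be orthogonal in the complex plane. With the weight as printed, this
solution holds only for $a=\pm\frac12$. For every other $a>-1$ we prove that
it fails at finite $N\ge2$ and in both large-$N$ limits at the origin. The
known remedy is a $K$-Bessel weight, which equals the printed one at
$a=\pm\frac12$. For that weight we give a short proof of the orthogonality,
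for all real $a>-1$ and non-Hermiticity parameter $0\le\tau<1$. The weight is
a superposition of round Gaussians centered on the positive axis, and Taylor's
formula reduces the planar integral to a finite sum of classical real ones.
The correlation functions follow at finite $N$ and, at the origin, at weak and
strong non-Hermiticity. We also find the true strong limit for the printed
weight.
\end{abstract}

\maketitle

Random matrix models with complex eigenvalues can be solved exactly whenever
the orthogonal polynomials of their weight in the plane are known. Few such
weights are available. Ginibre's ensemble leads to monomials \cite{Gin}, and
its elliptic deformation to Hermite polynomials \cite{EM,DGIL}. The latter gave
access to the regime of weak non-Hermiticity \cite{FKS}, which lies between
real and fully complex spectra.

A chiral counterpart is needed for the Dirac operator of QCD at nonzero
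chemical potential. Akemann proposed one in \cite{A02,A03}, and expressed its
correlation functions through Laguerre polynomials $L_k^a$, at finite $N$ and
at weak and strong non-Hermiticity. These formulas rest on one orthogonality
relation, and that relation is not correct in the generality stated. Osborn's
two-matrix model \cite{Os} produces the same polynomials with a weight
containing a $K$-Bessel function. Akemann and Bender later remarked that the
earlier weight is correct only at an exceptional half-integer index \cite{AB}.

For the Bessel weight several proofs of orthogonality exist. The one in
\cite{A05} evaluates moments in terms of hypergeometric functions. The
elementary proof in \cite{AB} covers integers $a\ge0$. It treats $a=0,1$ by
double contour integrals and continues by induction, using recurrences for
Bessel functions and Laguerre polynomials. Karp \cite{Karp} had obtained the
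relation for real index independently of random matrices. He starts from the
Hille--Hardy bilinear summation formula and identifies the Hilbert space that
has this sum as its reproducing kernel.

Our purpose is to give a more direct proof, in which the planar relation is a
finite sum of ordinary Laguerre orthogonality relations. It covers all real
$a>-1$ at once, and needs no generating function, bilinear sum, contour
integral or induction. The ingredients are old. The integral for $K_a$ that we
use also opens the proof in \cite{AB}, reading it as a mixture of Gaussians is
standard in statistics \cite{BKS}, and the Gaussian norm of a Taylor series is
Bargmann's \cite{Bar}. We have not seen them combined in this way.

We stress that the statement of \cite{A02} cannot be proved as printed. We
prove it where it is true, namely at $a=\pm\frac12$, and disprove it for every
other $a>-1$, which includes the integer values used in QCD. In its place we
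prove the known corrected statement over the whole range of parameters.

We begin with the model. Throughout, $a>-1$ is real, $0\le\tau<1$, and
$d^2z=d\re z\,d\im z$. For a weight $V$ the eigenvalues are distributed
according to the partition function
\be
{\cal Z}_N=\int\prod_{j=1}^N d^2z_j\,V(z_j)\prod_{i<j}|z_i^2-z_j^2|^2 .
\label{Z}
\ee
The printed weight $w$ of \cite{A02} and the Bessel weight $W$ are
\begin{align}
w(z)&=|z|^{2a+1}\exp\Big[-\frac{N}{1-\tau^2}\big(|z|^2-\tau\re z^2\big)\Big],
\label{w}\\
W(z)&=w(z)\,g\Big(\frac{N|z|^2}{1-\tau^2}\Big),\qquad
g(x)=\sqrt{\frac{2x}{\pi}}\;e^{x}K_a(x).
\label{W}
\end{align}
In QCD, $a=N_f+\nu$ counts massless flavors and topological charge, and
\cite{A02} relates $\tau$ to the chemical potential by $4\mu^2=1-\tau^2$. This
physical interpretation plays no role below.

We use two standard integrals \cite[10.32.10 and 10.32.8]{DLMF}, the second
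together with $K_a=K_{-a}$:
\begin{align}
\int_0^\infty dt\,t^{a-1}e^{-At-B/t}&=2(B/A)^{a/2}K_a\big(2\sqrt{AB}\big),
&&A,B>0,
\label{Kint}\\
g(x)&=\frac{1}{\Gamma(b+1)}\int_0^\infty ds\,s^{b}e^{-s}
\Big(1+\frac{s}{2x}\Big)^{b},
&&b=|a|-\tfrac12 .
\label{gint}
\end{align}
By eq.~(\ref{gint}), $g\equiv1$ and $W=w$ for $a=\pm\frac12$. For all other
$a$ the function $g$ is strictly monotone, tends to $1$ at infinity, and never
equals $1$. Both weights are integrable at the origin and have Gaussian decay.

The $n$-point function $\rho_N$ is $N!/(N-n)!$ times the $n$-point marginal
density of eq.~(\ref{Z}). If $P_k$ are even polynomials of degree $2k$,
orthonormal with respect to $V\,d^2z$, the standard determinantal formula
\cite{Mehta} states that
\be
\rho_N(z_1,\ldots,z_n)=\det_{1\le i,j\le n}\big[\cK_N(z_i,z_j^*)\big],\qquad
\cK_N(z_1,z_2^*)=\sqrt{V(z_1)V(z_2)}\;\sum_{k=0}^{N-1}P_k(z_1)P_k(z_2)^* .
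\label{det}
\ee
The solution at finite $N$ is therefore contained in the following statement.
\emph{For all $a>-1$ and $0\le\tau<1$ the polynomials}
\be
P_k(z)=\Big[\binom{k+a}{k}f\Big]^{-1/2}(-\tau)^k
L_k^a\Big(\frac{Nz^2}{2\tau}\Big),\qquad
f=\frac{2^a\,\Gamma(a+1)\sqrt{2\pi(1-\tau^2)}}{N^{a+3/2}},
\label{P}
\ee
\emph{satisfy}
\be
\int d^2z\,W(z)\,P_k(z)P_l(z)^*=\delta_{kl}.
\label{OP}
\ee
At $\tau=0$ the product $(-\tau)^kL_k^a(Nz^2/2\tau)$ stands for its limit
$(Nz^2/2)^k/k!$. These are the polynomials of \cite{A02}, with $f$ the total
mass of the weight. (The Legendre function in the formula for this mass in
\cite{A02} should have index $a+\frac12$. That formula then agrees with ours
at $a=\pm\frac12$.)

Here is the proof. Let $\tau>0$, and put $\zeta=Nz^2/2\tau$ and
$c=\tau^{-2}-1$. We spread each point $t$ of the real Laguerre weight into a
round Gaussian of variance $ct$. Expanding the square and using
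eq.~(\ref{Kint}) gives
\be
M(\zeta)\equiv\int_0^\infty dt\,t^ae^{-t}\,
\frac{e^{-|\zeta-t|^2/(ct)}}{\pi ct}
=\frac{2}{\pi c}\,(\tau|\zeta|)^a\,
K_a\Big(\frac{2|\zeta|}{c\tau}\Big)\,e^{2\re\zeta/c}.
\label{mix}
\ee
This is the Bessel weight in the variable $\zeta$. Indeed, the map
$z\mapsto\zeta$ is two-to-one with $d^2\zeta=(N/\tau)^2|z|^2d^2z$, and it
carries $W\,d^2z$ to $f\,M\,d^2\zeta/\Gamma(a+1)$.

For a round Gaussian of variance $s$ centered at $t$, the powers $(\zeta-t)^j$
are orthogonal with squared norms $j!\,s^j$, as one sees in polar coordinates.
We expand two polynomials $p,q$ about $t$ by Taylor's formula, take $s=ct$,
and integrate over $t$:
\be
\int d^2\zeta\,M(\zeta)\,p(\zeta)q(\zeta)^*
=\sum_{j\ge0}\frac{c^j}{j!}\int_0^\infty dt\,t^{a+j}e^{-t}\,
p^{(j)}(t)\,q^{(j)}(t)^* .
\label{sob}
\ee
The sum is finite. The order of integration may be exchanged by positivity
when $p=q$, and then in general by the Cauchy--Schwarz inequality.

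Now the $j$-th derivative of $L_k^a$ is $(-1)^jL_{k-j}^{a+j}$ for $j\le k$.
These polynomials are orthogonal on the half line for exactly the weight
$t^{a+j}e^{-t}$ that appears in eq.~(\ref{sob}), with squared norm
$\Gamma(k+a+1)/(k-j)!$ \cite[\S5.1]{Sz}. So every term is diagonal, and the
binomial theorem gives
\be
\int d^2\zeta\,M(\zeta)\,L_k^a(\zeta)L_l^a(\zeta)^*
=\delta_{kl}\sum_{j=0}^k\frac{c^j}{j!}\,\frac{\Gamma(k+a+1)}{(k-j)!}
=\delta_{kl}\,\frac{\Gamma(k+a+1)}{k!}\,\tau^{-2k}.
\label{end}
\ee
This is eq.~(\ref{OP}). The case $\tau=0$ follows by dominated convergence as
$\tau\to0$, and the proof is complete.

Next we take $N\to\infty$ for $V=W$, first at weak non-Hermiticity:
\be
N(1-\tau^2)\to\alpha^2\in(0,\infty),\qquad \xi=Nz\ \text{ fixed}.
\label{weakscale}
\ee
As in \cite{A02,Os} the sum in eq.~(\ref{det}) becomes an integral, and we
only add the bounds that justify this. The explicit form of the Laguerre
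polynomials reads
\be
\ell_k(\xi)\equiv\frac{k!}{\Gamma(k+a+1)}L_k^a\Big(\frac{\xi^2}{2\tau N}\Big)
=\sum_{j\ge0}\frac{k(k-1)\cdots(k-j+1)}{N^j}\,
\frac{(-\xi^2/2\tau)^j}{j!\,\Gamma(j+a+1)} .
\label{ell}
\ee
With $k=\lfloor Nt\rfloor$, eq.~(\ref{P}) gives the exact identity
\be
S_N(\xi_1,\xi_2^*)\equiv
N^{-2a-3}\sum_{m=0}^{N-1}P_m\Big(\frac{\xi_1}{N}\Big)
P_m\Big(\frac{\xi_2}{N}\Big)^*
=\frac{2^{-a}}{\sqrt{2\pi N(1-\tau^2)}}\int_0^1dt\,
\frac{\Gamma(k+a+1)}{N^a\,k!}\,\tau^{2k}\,\ell_k(\xi_1)\ell_k(\xi_2^*).
\label{SN}
\ee
Fix $t\in(0,1)$. The first fraction in the series (\ref{ell}) lies in $[0,1]$
and tends to $t^j$. Hence, on compact sets of $\xi$, $\ell_k$ is bounded
independently of $t$ and of large $N$, and it converges uniformly to the entire
function $(t/2)^{-a/2}\xi^{-a}J_a(\sqrt{2t}\,\xi)$. Also
$1\ge\tau^{2k}\to e^{-\alpha^2t}$. The fraction inside the integral
(\ref{SN}) tends to $t^a$, and it is at most
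$C_a((k+1)/N)^a\le C_a\max(1,t^a)$, which is integrable since $a>-1$. Dominated
convergence gives, locally uniformly,
\be
S_N(\xi_1,\xi_2^*)\to\frac{(\xi_1\xi_2^*)^{-a}}{\sqrt{2\pi\alpha^2}}
\int_0^1dt\,e^{-\alpha^2t}J_a(\sqrt{2t}\,\xi_1)J_a(\sqrt{2t}\,\xi_2^*).
\label{Slim}
\ee
Here and below we choose any branch of $\log\xi_j$, use its conjugate for
$\xi_j^*$, and add the logarithms in products. The weights converge locally
uniformly for $\xi\ne0$:
\be
N^{2a+1}w(\xi/N)\to|\xi|^{2a+1}e^{-2(\im\xi)^2/\alpha^2},\qquad
\frac{W(\xi/N)}{w(\xi/N)}\to g\big(|\xi|^2/\alpha^2\big).
\label{wlim}
\ee
Eqs.~(\ref{Slim}) and (\ref{wlim}) together give the limit of $N^{-2}\cK_N$.
Taking the powers of $\xi_j$ out of the determinant, we obtain for nonzero
$\xi_l$
\be
\begin{split}
\lim_{N\to\infty}N^{-2n}\rho_N\Big(\frac{\xi_1}{N},\ldots,\frac{\xi_n}{N}\Big)
={}&\prod_{l=1}^n\frac{|\xi_l|}{\sqrt{2\pi\alpha^2}}\,
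e^{-2(\im\xi_l)^2/\alpha^2}\,g\Big(\frac{|\xi_l|^2}{\alpha^2}\Big)\\
&\times\det_{1\le i,j\le n}\Big[\int_0^1dt\,e^{-\alpha^2t}
J_a(\sqrt{2t}\,\xi_i)J_a(\sqrt{2t}\,\xi_j^*)\Big].
\end{split}
\label{weak}
\ee
Apart from the factors $g$, this is the weak limit stated in \cite{A02}.

At strong non-Hermiticity $\tau\in[0,1)$ and $\xi=\sqrt N z$ are fixed. Here
one argument handles both weights, because it does not use the form of the
polynomials. It is Karp's reduction to a radial weight \cite{Karp}, run in the
opposite direction. Put $\eta=\xi/\sqrt{1-\tau^2}$. Up to a constant factor,
\be
V=v(\eta)\,\big|e^{\tau\eta^2/2}\big|^2,\qquad
v(\eta)=\begin{cases}
|\eta|^{2a+2}K_a(|\eta|^2)&\text{for }V=W,\\
|\eta|^{2a+1}e^{-|\eta|^2}&\text{for }V=w.
\end{cases}
\label{v}
\ee
Let $\cH$ be the Hilbert space of even entire functions in $L^2(v\,d^2\eta)$.
Since $v$ is radial, the monomials $\eta^{2k}$ form an orthogonal basis, with
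squared norms
\be
m_k=\pi\,2^{2k+a}\,k!\,\Gamma(k+a+1)\quad\text{for }W,\qquad
m_k=\pi\,\Gamma(2k+a+\tfrac32)\quad\text{for }w.
\label{mk}
\ee
The first formula is eq.~(\ref{OP}) at $\tau=0$, $N=1$, and the second is
Euler's integral.

Let $\phi_k$ be obtained by Gram--Schmidt in $\cH$ from the functions
$\eta^{2k}e^{\tau\eta^2/2}$. They do not depend on $N$, and eq.~(\ref{det})
becomes
\be
\frac1N\,\cK_N\Big(\frac{\xi_1}{\sqrt N},\frac{\xi_2^*}{\sqrt N}\Big)
=\frac{\sqrt{v(\eta_1)v(\eta_2)}}{1-\tau^2}\,
e^{-\frac{i\tau}{2}\im(\eta_1^2-\eta_2^2)}
\sum_{k=0}^{N-1}\phi_k(\eta_1)\phi_k(\eta_2)^* .
\label{Kstrong}
\ee
The $\phi_k$ are complete. To see this, let $h\in\cH$ be orthogonal to all of
them and put $F(s)=\int d^2\eta\,v\,e^{s\eta^2/2}h^*$. By the Cauchy--Schwarz
inequality and the decay of $v$, this function is holomorphic for $|s|<1$. All
its derivatives vanish at $s=\tau$, hence also at $s=0$. So $h$ is orthogonal
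to every $\eta^{2k}$, and $h=0$.

The reproducing kernel of $\cH$ does not depend on the orthonormal basis used
to compute it. The sum in eq.~(\ref{Kstrong}) therefore converges to
$E(\eta_1\eta_2^*)$, where $E(x)=\sum_{k\ge0}x^{2k}/m_k$. For $V=W$ this is
the power series of $\pi^{-1}x^{-a}I_a(x)$. The phases cancel in the
determinant, and for nonzero $\xi_l$ we find
\be
\lim_{N\to\infty}N^{-n}\rho_N\Big(\frac{\xi_1}{\sqrt N},\ldots,
\frac{\xi_n}{\sqrt N}\Big)
=\prod_{l=1}^n\frac{|\xi_l|\,e^{-|\xi_l|^2/(1-\tau^2)}}
{\sqrt{2\pi}\,(1-\tau^2)^{3/2}}\;g\Big(\frac{|\xi_l|^2}{1-\tau^2}\Big)
\det_{1\le i,j\le n}\Big[I_a\Big(\frac{\xi_i\xi_j^*}{1-\tau^2}\Big)\Big].
\label{strong}
\ee
Again this is the formula of \cite{A02} up to the factors $g$. For the printed
weight $V=w$ the same limit equals
\be
\prod_{l=1}^n\frac{|\eta_l|^{2a+1}e^{-|\eta_l|^2}}{\pi(1-\tau^2)}\;
\det_{1\le i,j\le n}\Big[\sum_{k\ge0}
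\frac{(\eta_i\eta_j^*)^{2k}}{\Gamma(2k+a+\frac32)}\Big].
\label{strongw}
\ee
The series is a Mittag-Leffler function, of the kind known from point charges
in normal matrix models \cite{AKS}.

Since $g\equiv1$ at $a=\pm\frac12$, the formulas of \cite{A02} are now proved
for these two values. It remains to show that they fail for the weight $w$ in
all other cases, so from here on $a\ne\pm\frac12$. The gap in the original
derivation is that its generating function identity is obtained only for $u$
on a circle, where the coefficients of $u^ku^{*l}$ cannot be compared.

Consider first finite $N$ and $0<\tau<1$. Write $x=N|z|^2/(1-\tau^2)$ and
$\theta=2\arg z$. Both weights depend on $\theta$ only through
$e^{\tau x\cos\theta}$. The corresponding angular mean
$\langle\cos\theta\rangle_x$ vanishes at $x=0$, and it increases strictly
because its derivative is $\tau$ times a variance. The angular mean of
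$L_1^a(\zeta)=a+1-\zeta$ is
\be
\lambda(x)=a+1-\frac{1-\tau^2}{2\tau}\,x\,\langle\cos\theta\rangle_x ,
\ee
which therefore changes sign exactly once, at some $x_0>0$. As $g$ is strictly
monotone, $\lambda(x)[g(x)-g(x_0)]$ has one strict sign for $x\ne x_0$. Hence
\be
0\ne\int d^2z\,\big[W-g(x_0)\,w\big]L_1^a(\zeta)
=-g(x_0)\int d^2z\,w\,L_1^a(\zeta),
\ee
where we used eq.~(\ref{OP}). So $P_1$ is not orthogonal to $P_0$ for the
weight $w$. At $\tau=0$ the polynomials are orthogonal monomials, but their
norms are wrong for any choice of $f$:
\be
\frac{\int d^2z\,w\,|P_1|^2}{\int d^2z\,w\,|P_0|^2}
=\frac{(a+\frac32)(a+\frac52)}{4(a+1)}
=1+\frac{a^2-\frac14}{4(a+1)}\ne1 .
\label{ratio}
\ee
It follows that $w\sum_{k<N}|P_k|^2$ is not the density of the printed model
for any $N\ge2$. If it were, $\sum_{k<N}P_k(z_1)P_k(z_2)^*$ would be the true
reproducing kernel, since such a polynomial is determined by its diagonal.
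The reproducing property would then make $P_0$ and $P_1$ orthonormal.

The discrepancy survives the strong limit. The density stated in \cite{A02} is
proportional to $|\eta|^{2a+1}e^{-|\eta|^2}E(|\eta|^2)$ with the norms
(\ref{mk}) of $W$. The true density (\ref{strongw}) has the same form with the
norms of $w$. The two values of $m_1/m_0$ differ by the factor (\ref{ratio}),
so the densities are not even proportional.

It also survives the weak limit. Denote the two rescaled weights
$N^{2a+1}w(\xi/N)$ and $N^{2a+1}W(\xi/N)$ by $V_1$ and $V_2$, labeled so that
$V_1<V_2$. This is possible because $g-1$ has constant sign. Fix $\xi_0\ne0$.
Let $s_i$ be the even polynomial of degree at most $2N-2$ with
$\int d^2\xi\,V_i\,p\,s_i^*=p(\xi_0)$ for every such polynomial $p$. The
rescaled density at $\xi_0$ for the weight $V_i$ is $V_i(\xi_0)s_i(\xi_0)$,
and one of $s_1,s_2$ is $S_N(\cdot,\xi_0^*)$. Expanding the square gives
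\be
s_1(\xi_0)-s_2(\xi_0)=\int d^2\xi\,V_1\,|s_1-s_2|^2
+\int d^2\xi\,(V_2-V_1)\,|s_2|^2 .
\label{compare}
\ee
Suppose that the density of the printed model at $\xi_0$ converged to the
value stated in \cite{A02}, which is eq.~(\ref{weak}) for $n=1$ without the
factor $g$. Then the left side of eq.~(\ref{compare}) would tend to zero. By
eq.~(\ref{wlim}), both $V_1$ and $V_2-V_1$ stay bounded below by a positive
constant on a small disc around $\xi_0$. So $s_2$ and $s_1$ would both tend to
zero in $L^2$ of this disc. This contradicts eq.~(\ref{Slim}), whose right
side is continuous and is positive at $\xi_1=\xi_2=\xi_0$. Thus the stated
density is not the weak limit for $w$ at any $\xi_0\ne0$. We do not determine
what that limit is.

To summarize, the Laguerre polynomials are orthogonal in the plane for the
Bessel weight because all their derivatives are orthogonal on the half line.
For $a>-1$ and $0\le\tau<1$ the three equations (\ref{mix})--(\ref{end}) prove
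this, and the correlation functions follow at finite $N$ and in both limits at
the origin. They coincide with those of \cite{A02} for $a=\pm\frac12$. For
every other $a>-1$ the formulas of \cite{A02} fail for the weight printed
there. They become correct when the factor $g$ is included in the weight and
in the correlation functions, with the normalization $f$ of eq.~(\ref{P}).

\begin{thebibliography}{99}

\bibitem{Gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).

\bibitem{EM} S.J.L. van Eijndhoven and J.L.H. Meyers,
J. Math. Anal. Appl. {\bf 146}, 89 (1990).

\bibitem{DGIL} P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage,
Int. J. Mod. Phys. A {\bf 9}, 4257 (1994).

\bibitem{FKS} Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers,
Phys. Rev. Lett. {\bf 79}, 557 (1997).

\bibitem{A02} G. Akemann, \emph{Microscopic correlation functions for the QCD
Dirac operator with chemical potential}, hep-th/0204068.

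\bibitem{A03} G. Akemann, \emph{The solution of a chiral random matrix model
with complex eigenvalues}, hep-th/0204246.

\bibitem{Os} J.C. Osborn, Phys. Rev. Lett. {\bf 93}, 222001 (2004). For a
comparison of the two weights see G. Akemann, J.C. Osborn, K. Splittorff and
J.J.M. Verbaarschot, hep-th/0411030, Sec.~III.

\bibitem{AB} G. Akemann and M. Bender, \emph{Interpolation between Airy and
Poisson statistics for unitary chiral non-Hermitian random matrix ensembles},
arXiv:1003.4222, Proposition~1 and Secs.~2--3.

\bibitem{A05} G. Akemann, \emph{The complex Laguerre symplectic ensemble of
non-Hermitian matrices}, hep-th/0507156, Appendix~A.

\bibitem{Karp} D. Karp, \emph{Square summability with geometric weight for
classical orthogonal expansions}, math/0604028, Theorem~2 and eq.~(23). See
also D. Karp, in \emph{Analytic Extension Formulas and their Applications}
(Kluwer, 2001), p.~169.

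\bibitem{BKS} O. Barndorff-Nielsen, J. Kent and M. S{\o}rensen,
Int. Stat. Rev. {\bf 50}, 145 (1982).

\bibitem{Bar} V. Bargmann, Commun. Pure Appl. Math. {\bf 14}, 187 (1961).

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions},
Chap.~10.

\bibitem{Mehta} M.L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004),
Chaps.~5 and 15.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed.
(American Mathematical Society, 1975).

\bibitem{AKS} Y. Ameur, N.-G. Kang and S.-M. Seo, \emph{The random normal
matrix model: insertion of a point charge}, arXiv:1804.08587.

\end{thebibliography}
\end{document}
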